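# Average-distance problem with curvature penalization for smooth data: optimal regularity of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Slepčev proved that minimizers of the average-distance functional with length and curvature penalization are $C^{1,1}$. We show that for smooth, compactly supported densities the optimal class is $C^{4,1}$. For every dimension $d\ge2$, exponent $p\ge1$ and positive penalization parameters, we construct a $C^\infty$ density whose unique minimizer is not $C^5$ near any point of a Cantor set. This set can occupy a fraction of the length arbitrarily close to one. Conversely, for every compactly supported Lipschitz density, all minimizers are $C^{4,1}$ and have finitely many self-intersections. For $C^1$ densities in the plane, the singular set is nowhere dense.

## 1. Introduction

The average-distance problem, which goes back to Buttazzo, Oudet and Stepanov [3], asks for the best one-dimensional approximation of a measure. For use in data parameterization, Lu and Slepčev [11] proposed a version that penalizes curvature as well as length. Let $\mathcal C$ be the set of arc-length parameterized curves $\gamma\in H^2([0,L];\mathbb R^d)$, with $L=L(\gamma)\geq0$ free, and let $\Gamma_\gamma$ denote the image of $\gamma$.

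**Problem 1.1.** *Given $d\ge2$, a finite, compactly supported measure $\mu\ge0$ on $\mathbb R^d$, and $\lambda,\varepsilon>0$, $p\ge1$, minimize over $\mathcal C$*
$$\mathcal E(\gamma):=\int_{\mathbb R^d}d(x,\Gamma_\gamma)^p\,d\mu+W(\gamma),\qquad W(\gamma):=\int_0^L\big(\lambda+\varepsilon|\gamma''|^2\big)\,ds .$$

The curvature term was motivated by two examples for the problem without it.

- Slepčev [13] found a smooth density whose minimizer has a corner.
- Lu [9] found a minimizer whose set of corners is not closed.

It is proven in [11] that Problem 1.1 has minimizers and that they are $C^{1,1}$. Du, Lu and Wang [4] obtained the same regularity in a related problem for boundaries of planar domains. We know of no published improvement. Since the Euler–Lagrange equation is the elastica equation with a forcing term, one might expect smooth densities to have smooth minimizers. This is false.

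Let $\operatorname{Sing}(\gamma)$ be the closed set of times that have no neighborhood on which $\gamma$ is $C^5$. Our main results are the following example and the matching regularity theorem.

**Theorem 1.2.** *Given $d\ge2$, $p\ge1$, $\lambda,\varepsilon>0$ and $\eta\in(0,1)$, there is a nonnegative $f\in C_c^\infty(\mathbb R^d)$ such that Problem 1.1 with $\mu=f\mathcal L^d$ has a unique minimizer $\gamma$, up to orientation. It is an injective planar curve, $\gamma''''$ fails to be differentiable at infinitely many times, and*
$$\mathcal L^1(\operatorname{Sing}(\gamma))\ge(1-\eta)L(\gamma).$$

**Theorem 1.3.** *Given $d\ge2$, $p\ge1$, $\lambda,\varepsilon>0$ and a bounded, compactly supported $f\ge0$, let $\gamma$ be a minimizer of positive length for $\mu=f\mathcal L^d$.*

*(i) There are only finitely many pairs $s\ne t$ with $\gamma(s)=\gamma(t)$.*

*(ii) If $f\in C^{0,\alpha}(\mathbb R^d)$ with $0<\alpha\le1$, then $\gamma\in C^{4,\alpha}([0,L])$.*

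Thus minimizers gain four derivatives over the density until the density is Lipschitz, and the gain stops there. The Hölder constant in (ii) depends on the minimizer; we do not claim an a priori bound. Dividing $f,\lambda,\varepsilon$ by $\int f$ turns the example into a probability density, with any prescribed ratio $\varepsilon/\lambda$.

For $d=2$ we prove two complements. The singular set is nowhere dense whenever $f\in C^1_c$, so $\eta=0$ is impossible (Corollary 3.4). Moreover, failure of $C^5$ regularity survives all weakly small perturbations of our example that are $C^1$, supported in a fixed disc and positive on a fixed smaller one (Corollary 4.2).

The force exerted by the data at $\gamma(s)$ is an integral over the cell of points that project on $\gamma(s)$. It appears in Buttazzo, Mainini and Stepanov [2], and as the "barycenter field" in Kobayashi, Hayase and Kim [7], who show that it can be discontinuous along a smooth curve. The cell ends on the cut locus. Itoh and Tanaka [6] and Li and Nirenberg [8] proved that the distance to the cut locus is locally Lipschitz, where finite, for smooth submanifolds and $C^{2,1}$ boundaries respectively. This suggests Theorem 1.3(ii) for injective curves.

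The difficulty is self-contact. Without the curvature term, planar minimizers for bounded densities are injective [10], but here reconnecting a crossing would create corners. We show instead that two nearby branches of a minimizer receive little force. This yields a unique continuation property, which bounds their order of contact by three.

The singularities in Theorem 1.2 come from branch points of the cut locus. Perturbing a circle by many small bumps is a known way to produce a complicated cut locus, see [8]. Placing mass in a tube to make a given curve optimal is an idea of Tilli [14] for the length-constrained problem, extended in [1]. Here the curve cannot simply be prescribed: as $f$ must be smooth, the singularities of $\gamma''''$ have to match exactly those created by the cut locus of $\gamma$ itself.

Section 2 derives the Euler–Lagrange equation. Theorem 1.3 is proven in Section 3, and Theorem 1.2 in Section 4.

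## 2. Preliminaries

Throughout, $\mu=f\mathcal L^d$ with $f\geq 0$ bounded and compactly supported. We extend $\mathcal E$ and $W$ to regular $H^2$ curves by reparameterization.

For $\Psi:\mathbb R^n\to\mathbb R$ put $\square_h\Psi(x):=\sum_e[\Psi(x+he)-\Psi(x)]$, where $e$ ranges over $\pm e_1,\dots,\pm e_n$.

**Lemma 2.1.** *If $\Psi$ is convex and $0\le h\le1$, then $\square_h\Psi\ge0$ and $\int_{[-R,R]^n}\square_h\Psi\le Ch^2$. The constant depends only on $n$, $R$ and the Lipschitz constant of $\Psi$ on $[-R-1,R+1]^n$.*

*Proof.* Each pair $\pm e_i$ gives a nonnegative second difference. Its integral in $x_i$ telescopes to two integrals of first differences over intervals of length $h$. ∎

Let $\gamma\in\mathcal C$ have positive length, and fix $R$ larger than all distances between points of $\operatorname{supp}f$ and points of $\Gamma_\gamma$. A *selection* is a Borel map $\sigma:\mathbb R^d\to[0,L]$ with $|x-\gamma(\sigma(x))|=d(x,\Gamma_\gamma)$. The first and the last such time are examples.

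**Normal coordinates.** Suppose $\gamma\in C^2$. Let $N(s)$ be a $d\times(d-1)$ matrix whose columns form an orthonormal basis of $\gamma'(s)^\perp$, with $N'=-\gamma'(\gamma'')^TN$. For $y\in\mathbb R^{d-1}$ set
$$X(s,y):=\gamma(s)+N(s)y,\qquad J(s,y):=1-\gamma''(s)\cdot N(s)y .$$
Then $\partial_sX=J\gamma'$, and the Jacobian of $X$ is $|J|$.

For $0<s<L$ let $U_s:=\{y:\sigma(X(s,y))=s\}$. The second derivative test gives $J\ge0$ on $U_s$. Also, $X$ maps $\{(s,y):y\in U_s\}$ bijectively onto $\{0<\sigma<L\}$. Define
$$F(s):=\int_{U_s}p|y|^{p-2}Ny\;Jf(X)\,dy,\qquad m(s):=\int_{U_s}p|y|^{p-1}Jf(X)\,dy. \tag{2.1}$$
Note that $|F|\le m\le C$.

**Cells.** Let $Z:=\{(s,t):s\ne t,\ \gamma(s)=\gamma(t)\}$, and let $S$ be its projection on the first coordinate. Off $Z$ we use the tangent-point curvature (cf. [5])
$$k(s,t):=\frac{2N(s)^T\Delta}{|\Delta|^2}=\frac{2N(s)^T\int_0^1(1-\theta)\gamma''(s+\theta(t-s))\,d\theta}{\big|\int_0^1\gamma'(s+\theta(t-s))\,d\theta\big|^2},\qquad\Delta:=\gamma(t)-\gamma(s).$$
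The second expression also defines $k(s,s)$. It shows that $k$ is locally Lipschitz off $Z$ if $\gamma\in C^{2,1}$. For injective curves, it shows that $C^2$ convergence implies uniform convergence of $k$. We record the identities
$$|X(s,y)-\gamma(t)|^2-|y|^2=|\Delta|^2\big(1-y\cdot k(s,t)\big),\qquad \partial_s|X(s,y)-\gamma(t)|^2=-2J\,\Delta\cdot\gamma'(s). \tag{2.2}$$

For $s\in(0,L)\setminus S$, the *cell* of $s$ is the convex set
$$V_s:=\{|y|\le R:\ y\cdot k(s,t)\le1\text{ for all }t\}=\{|y|\le R:\ d(X(s,y),\Gamma_\gamma)=|y|\}.$$
Its interior lies in $U_s$, and $U_s\cap\{|y|\le R\}\subseteq V_s$. For such $s$ we may therefore replace $U_s$ by $V_s$ in (2.1).

The bootstrap in the next lemma is familiar from obstacle problems for elastic curves, see for instance [12].

**Lemma 2.2.** *Any minimizer $\gamma$ of positive length is $C^{3,1}$ and satisfies*
$$2\varepsilon\gamma''''+\big((3\varepsilon|\gamma''|^2-\lambda)\gamma'\big)'=F\quad\text{a.e. in }(0,L). \tag{2.3}$$
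*Moreover $0,L\notin S$.*

*Proof.* Fix a selection. For regular curves $\psi$ on $[0,L]$ let
$$\tilde{\mathcal E}(\psi):=\int|x-\psi(\sigma(x))|^p\,d\mu+W(\psi).$$
Then $\tilde{\mathcal E}(\psi)\ge\mathcal E(\psi)\ge\mathcal E(\gamma)=\tilde{\mathcal E}(\gamma)$. Since $\mu(\Gamma_\gamma)=0$, we may differentiate $\tilde{\mathcal E}(\gamma+h\phi)$ at $h=0$ for $\phi\in H^2$. With $z=x-\gamma(\sigma(x))$, this gives
$$\int_0^L2\varepsilon\gamma''\cdot\phi''+(\lambda-3\varepsilon|\gamma''|^2)\gamma'\cdot\phi'\,ds=\int p|z|^{p-2}z\cdot\phi(\sigma(x))\,d\mu. \tag{2.4}$$
Hence the derivative of $T:=2\varepsilon\gamma'''+(3\varepsilon|\gamma''|^2-\lambda)\gamma'$ is a finite measure, and $T$ is bounded. It follows successively that $\gamma'''\in L^1$, $\gamma''\in L^\infty$ and $\gamma'''\in L^\infty$. The area formula now turns (2.4) into $T'=F$. This is (2.3), and it gives $\gamma\in C^{3,1}$.

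If $0\in S$, the last-time selection never equals $0$. Take $\phi=\chi\gamma'$, with $\chi$ smooth, $\chi(0)=1$ and $\chi(L)=0$. The right side of (2.4) vanishes, while the left side equals $\int_0^L(\chi(\lambda+\varepsilon|\gamma''|^2))'<0$. Thus $0\notin S$, and likewise $L\notin S$. ∎

For curves in $\mathbb R^2\times\{0\}$, let $\nu$ be the tangent rotated by $\pi/2$, let $\kappa=\gamma''\cdot\nu$, and take $N=(\nu,e_3,\dots,e_d)$. We then identify $k$ with its first component, the others being zero. If $f$ is even in $(x_3,\dots,x_d)$, equation (2.3) is equivalent to
$$\varepsilon(2\kappa''+\kappa^3)-\lambda\kappa=F\cdot\nu. \tag{2.5}$$

## 3. Regularity

In this section $\gamma$ is a fixed minimizer of positive length, and constants may depend on it.

### 3.1. Self-intersections

Given $(s_0,t_0)\in Z$, put
$$\gamma_1(s):=\gamma(s_0+s),\qquad\gamma_2(s):=\gamma(t_0\pm s),\qquad u:=\gamma_2-\gamma_1,$$
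with the sign chosen so that $\gamma_1'(0)\cdot\gamma_2'(0)\ge0$. The following estimate uses minimality beyond the first variation.

**Lemma 3.1.** *For all small $r>0$,*
$$\int_{-r}^r\big(m(s_0+s)+m(t_0\pm s)\big)\,ds\le C\max_{[-r,r]}|u|.$$

*Proof.* By symmetry it suffices to treat the first term. Fix $\chi\in C_c^\infty((0,L);[0,1])$, equal to $1$ near $s_0$ and to $0$ near $t_0$. For $e\in\{\pm e_1,\dots,\pm e_{d-1}\}$ and small $h>0$, let $\gamma^e:=\gamma+h\chi Ne$.

The first variations of $W$ cancel in the sum over $e$. Applying Lemma 2.1 to $|y|^p$ on each normal space, we get
$$\sum_e\big[\tilde{\mathcal E}(\gamma^e)-\mathcal E(\gamma)\big]\le Ch^2 .$$
Since $\mathcal E(\gamma^e)\ge\mathcal E(\gamma)$, it follows that
$$\sum_e\int G_e\,d\mu\le Ch^2,\qquad G_e(x):=|x-\gamma^e(\sigma(x))|^p-d(x,\Gamma_{\gamma^e})^p\ge0. \tag{3.1}$$

Let $h>2\sqrt d\max_{[-r,r]}|u|$, and let $x=X(s_0+s,y)$ with $|s|\le r$ and $y\in U_{s_0+s}$. For a suitable $e$,
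$$|x-\gamma^e(\sigma(x))|=|y-he|\ge|y|+h/\sqrt d .$$
The second branch has not moved, so $d(x,\Gamma_{\gamma^e})\le|x-\gamma_2(s)|\le|y|+h/(2\sqrt d)$. Hence $G_e(x)\ge p|y|^{p-1}h/(2\sqrt d)$.

Now (3.1) gives $\int_{-r}^rm(s_0+s)\,ds\le Ch$. Let $h$ decrease to $2\sqrt d\max_{[-r,r]}|u|$. ∎

**Lemma 3.2.** *There are $n\in\{1,2,3\}$ and a Lipschitz function $a$ such that $u(t)=t^na(t)$ near $0$, and $a(0)$, $\gamma_1'(0)$ are linearly independent. In particular, for small $s,t$,*
$$c\,(|t|^n+|t-s|)\le|\gamma_2(t)-\gamma_1(s)|\le C(|t|^n+|t-s|), \tag{3.2}$$
*and $Z$ is finite.*

*Proof.* Suppose that $u,u',u'',u'''$ all vanish at $0$. Equation (2.3) is invariant under reversal, so a.e.
$$|u''''(s)|\le C\big(|u'|+|u''|+|u'''|+m(s_0+s)+m(t_0\pm s)\big).$$
Let $M(r):=\max_{[-r,r]}|u'''|$. Integrating and using Lemma 3.1, we obtain $M(r)\le C(r+r^3)M(r)$. Thus $u\equiv0$ near $0$.

Let $I$ be the largest open interval around $0$ on which $s_0+s$ and $t_0\pm s$ are distinct times in $(0,L)$. The set where $u=u'=u''=u'''=0$ is closed in $I$, and the preceding argument shows that it is open. So $u\equiv0$ on $I$.

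At an end of $I$ there are two possibilities. If the two times are distinct, one of them is $0$ or $L$, contrary to Lemma 2.2. If they coincide, the sign is negative, and $u'=0$ gives $\gamma'=-\gamma'$, which is absurd.

Hence the first nonzero derivative of $u$ at $0$ has order $n\le3$. Since $u\in C^{3,1}$, Taylor's formula gives $u=t^na$ with $a$ Lipschitz and $a(0)\neq 0$. The identity $u'\cdot(\gamma_1'+\gamma_2')=0$ shows that $a(0)$ is orthogonal to $\gamma_1'(0)+\gamma_2'(0)$, whereas $\gamma_1'(0)$ is not. This proves independence.

Estimate (3.2) now follows from
$$\gamma_2(t)-\gamma_1(s)=t^na(t)+(t-s)\gamma_1'(s)+O(|t-s|^2). \tag{3.3}$$
So the points of $Z$ are isolated. Since $\gamma$ is a regular $C^1$ curve, $Z$ stays away from the diagonal and is compact. ∎

This proves Theorem 1.3(i).

### 3.2. Hölder regularity of fourth derivatives

**Lemma 3.3.** *If $s,s'$ lie in the same component of $(0,L)\setminus S$, then $\mathcal L^{d-1}(V_s\setminus V_{s'})\le C|s-s'|$.*

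*Proof.* Write $\Delta^\perp$ for the component of $\Delta$ orthogonal to $\gamma'(s)$.

*Claim 1. If $(s,t)$ is close to $Z$, $s\notin S$, $y\in V_s$ and $y\cdot k(s,t)=1$, then $J(s,y)|\Delta|\le C|\Delta^\perp|$.*

We use the local parameters of Section 3.1, so that $\Delta=\gamma_2(t)-\gamma_1(s)$ with $s\ne0$, and put $x:=\gamma_1(s)+Ny$. The condition $y\cdot k=1$ gives $|\Delta|^2\le2R|\Delta^\perp|$. With (3.2) and (3.3), this yields
$$|t|^n+|t-s|^2\le C|\Delta^\perp|.$$
As $0\le J\le C$, it remains to show that
$$J|t-s|\le C(|t|^n+|t-s|^2). \tag{3.4}$$
The functions $g_i(\theta):=|x-\gamma_i(\theta)|^2-|y|^2$ are nonnegative and uniformly bounded in $C^3$. They satisfy $g_1(s)=g_1'(s)=g_2(t)=g_2'(t)=0$ and $g_1''(s)=2J$.

Case 1°: $n=1$. If $|s|\le2|t|$, then (3.4) is clear. Otherwise $|t-s|$ is comparable to $|s|$. The equality $g_1(0)=g_2(0)$ gives $Js^2\le C(t^2+|s|^3)$, so $J|s|\le C(|t|+s^2)$, as required.

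Case 2°: $n\in\{2,3\}$. We have $g_1-g_2=\theta^nq(\theta)$, where $q=a\cdot(2x-\gamma_1-\gamma_2)$ is uniformly Lipschitz. Computing $g_1'(t)=(g_1-g_2)'(t)$ in two ways gives
$$2J|t-s|\le n|t|^{n-1}|q(t)|+C(|t|^n+|t-s|^2).$$
If $t=0$, we are done. If $n=3$ and $st<0$, then $|t|^{n-1}\le|t-s|^2$, and we are done again.

In all remaining cases $s^nt^n>0$. Since
$$s^nq(s)=-g_2(s)\le0\le g_1(t)=t^nq(t),$$
the function $q$ vanishes between $s$ and $t$. Therefore $|t|^{n-1}|q(t)|\le C|t|^{n-1}|t-s|\le C(|t|^{2n-2}+|t-s|^2)$. As $2n-2\ge n$, the claim follows.

*Claim 2. On each component of $(0,L)\setminus S$, the function $\ell(s):=d(y,\mathbb R^{d-1}\setminus V_s)$ is Lipschitz, uniformly in $|y|<R$.*

This function is the positive part of $\min_tH(k(s,t))$, where
$$H(k):=\min\{R-|y|,\ (1-y\cdot k)/|k|\}.$$
The function $H$ is constant for $|k|\le1/R$, so it is Lipschitz uniformly in $y$. Thus $\ell$ is locally Lipschitz. Its derivative vanishes at extrema, so it suffices to bound $\ell'(s)$ when it exists and $0<\ell(s)<R-|y|$.

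Let $t$ attain the minimum. If $(s,t)$ lies outside a fixed neighborhood of $Z$, the Lipschitz bound on $k$ suffices. Otherwise set $y^*:=y+\ell(s)k(s,t)/|k(s,t)|$. Then $y^*\in V_s$ and $y^*\cdot k(s,t)=1$. For $s'$ near $s$,
$$\ell(s')-\ell(s)\le\frac{1-y^*\cdot k(s',t)}{|k(s',t)|}=\frac{|X(s',y^*)-\gamma(t)|^2-|y^*|^2}{2|N(s')^T(\gamma(t)-\gamma(s'))|},$$
and both sides vanish at $s'=s$. By (2.2) and Claim 1, $|\ell'(s)|\le J(s,y^*)|\Delta|/|\Delta^\perp|\le C$. This proves the claim.

It follows that $V_s\setminus V_{s'}$ lies in the inner boundary layer of $V_s$ of width $C|s-s'|$. The inner parallel sets of $V_s$ are convex subsets of a fixed ball, so their perimeters are bounded. The coarea formula concludes the proof. ∎

*Proof of Theorem 1.3(ii).* The integrands in (2.1) are bounded and $\alpha$-Hölder in $s$, uniformly for $|y|\le R$. By Lemma 3.3, $F$ and $m$ are $\alpha$-Hölder on each of the finitely many components of $(0,L)\setminus S$. We show that their one-sided limits at each $s_0\in S$ vanish. Choose $t_0$ with $(s_0,t_0)\in Z$, and let $n$ be as in Lemma 3.2.

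If $n\ge2$, Lemma 3.1 gives $\int_{s_0-r}^{s_0+r}m\le Cr^2$. Hence $m(s_0\pm)=0$.

If $n=1$, consider any limit $y$ of points of $V_s$ as $s\to s_0$. Then $\gamma(s_0)=\gamma(t_0)$ is a nearest point to $X(s_0,y)$, so $N(s_0)y\perp\gamma'(t_0)$. The two tangents are independent, so this confines $y$ to a proper subspace. Hence $\mathcal L^{d-1}(V_s)\to0$, and again $m(s_0\pm)=0$.

Since $|F|\le m$, the function $F$ extends to an element of $C^{0,\alpha}([0,L])$. The second term in (2.3) is Lipschitz, and the theorem follows. ∎

### 3.3. The singular set in the plane

**Corollary 3.4.** *If $d=2$ and $f\in C_c^1(\mathbb R^2)$, then $\operatorname{Sing}(\gamma)$ is nowhere dense.*

*Proof.* We have $V_s=[-1/h_-(s),1/h_+(s)]$, where $h_\pm(s):=\max\{1/R,\max_t\pm k(s,t)\}$ are locally Lipschitz off $S$. Where both are $C^1$, so is $F$, and $\gamma$ is $C^5$. By symmetry, it suffices to exclude an open interval $I$, disjoint from $S$, on no subinterval of which $h:=h_+$ is $C^1$.

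Consider the finitely many $C^1$ functions $1/R$, $\kappa$ and $k(\cdot,t)$, for $t\in S\cup\{0,L\}$. Each agrees with $h$ on a closed, nowhere dense subset of $I$. After shrinking $I$, all of them are strictly below $h$.

Let $h$ be differentiable at $s\in I$, put $\rho=1/h$, and let $t$ maximize $k(s,\cdot)$. The function $|X(\cdot,\rho(\cdot))-\gamma(t)|^2-\rho^2$ has a minimum at $s$, so
$$\Delta\cdot\big((1-\kappa\rho)\gamma'+\rho'\nu\big)(s)=0 .$$
Since $\kappa\rho<1$, this places $\gamma(t)$ on a definite line through $\gamma(s)$. It also lies on the circle with center $x=X(s,\rho(s))$ through $\gamma(s)$. As $t\notin S$, the maximizer $t$ is unique.

If this maximum were nondegenerate, the implicit function theorem would make $h$ of class $C^1$ near $s$. So the second derivative of $|x-\gamma(\cdot)|^2$ vanishes at its minimum point $t$, and hence so does the third. This means $|\kappa(t)|=h(s)$ and $\kappa'(t)=0$.

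The critical values of $\kappa\in C^1([0,L])$ form a compact null set. Thus the continuous function $h$ maps a dense subset of $I$ into a compact null set. It is therefore constant, a contradiction. ∎

## 4. Failure of higher regularity

### 4.1. A criterion for singular times

In this section $R=10$, and all densities are even in $(x_3,\dots,x_d)$. We consider planar curves satisfying
$$\gamma'(s)\cdot\gamma'(t)>0\quad\text{and}\quad k(s,t)>-1/R\qquad\text{for all }s,t. \tag{4.1}$$
This condition is open in $C^2$. It implies that $\Delta\cdot\gamma'(s)$ has the sign of $t-s$.

Where $\max_tk(s,t)>0$, let $\rho(s):=1/\max_tk(s,t)$. This is the radius of the largest open disc that is tangent at $\gamma(s)$, on the side of $\nu(s)$, and misses the curve. Call $s\in(0,L)$ a *peak* if $\rho$ has a local maximum at $s$ and $\kappa(s)\rho(s)<1$. Its *center* is $\gamma(s)+\rho(s)\nu(s)$.

**Lemma 4.1.** *Let $f\in C_c^1$ be nonnegative, and let the planar curve $\gamma\in C^4$ satisfy (4.1) and (2.5). If $f$ is positive at the center of a peak $s^*$, then $\gamma''''$ is not differentiable at $s^*$.*

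*Proof.* Since $\kappa\rho<1$, the maximum of $k(s^*,\cdot)$ is attained at some $t\ne s^*$. The function $|\gamma+\rho\nu-\gamma(t)|^2-\rho^2$ is nonnegative and vanishes at $s^*$. If $\rho$ were differentiable there, then $\rho'(s^*)=0$. By (2.2), this function would have derivative $-2(1-\kappa\rho)\Delta\cdot\gamma'(s^*)\ne0$, which is impossible. So $\rho$ is not differentiable at $s^*$.

By (4.1), near $s^*$ we have $F\cdot\nu=H(s,\rho(s))$, where
$$H(s,r):=\int_{\{y_1<r\}}p|y|^{p-2}y_1(1-\kappa(s)y_1)f(X(s,y))\,dy .$$
The function $H$ is $C^1$ for $r>0$, and $\partial_rH(s^*,\rho(s^*))>0$. By the inverse function theorem, $F\cdot\nu$ is not differentiable at $s^*$. Now use (2.5). ∎

### 4.2. Construction of the example

We first build a smooth curve with infinitely many peaks, and a density for which it is stationary. We then add mass at the centers of the peaks, correcting the curve so that it stays stationary.

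**Step 1. The reference curve.** Let $D$ be the open unit disc of $\mathbb R^2\times\{0\}$, with polar coordinates $(r,\theta)$. Take the counterclockwise arc $0\le\theta\le1$ of $\partial D$. Prolong it smoothly at both ends by short arcs, whose curvature lies in $[0,1)$ away from the junctions and vanishes near the new endpoints.

These arcs leave $\overline D$ and the sector $0\le\theta\le1$. We arrange that the total length is below $1+\eta/2$ and the total curvature is below $\pi/2$. Fix $r_0\in(0,1/4)$ such that both endpoints have norm greater than $1+3r_0$.

Let $K\subset[0,1]$ be a Cantor set containing $0$ and $1$, with $\mathcal L^1(K)>1-\eta/2$. Denote its gaps by $G_j$, $j\geq 1$. Choose compact intervals $A_j\subset I_j\subset I_j'\subset G_j$, each in the interior of the next, and angles $\theta_1<\theta_2<\theta_3$ in the interior of $A_j$.

Consider the two points of $\partial D$ with angles in $\partial A_j$. Let $D_j$ be an open disc whose boundary passes through them, with center $c_j$ shifted slightly from $0$ towards their midpoint. Its boundary is a polar graph $r=1+w(\theta)$, with $w>0$ exactly in the interior of $A_j$. As $c_j\to0$, we have $w\to0$ smoothly.

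Choose a smooth $\zeta\ge0$, positive exactly on $G_j\setminus\{\theta_1,\theta_2,\theta_3\}$, with $\zeta''(\theta_2)>0$. Choose a cutoff $0\le\chi\le1$ supported in $A_j$ and equal to $1$ near the three angles. Put
$$u_j:=\zeta+\chi w .$$
Then $u_j>0$ on $G_j$. For small $c_j$ we also have $u_j\ge w$, with equality exactly at the three angles.

Let $u_0:=\sum_{j\geq1}u_j$, and obtain $\gamma_0:[0,L_0]\to\mathbb R^2$ by replacing the circular arc with $r=1+u_0(\theta)$. For each $j$ we take first $\zeta$ and then $c_j$ small enough. In this way $|c_j|<r_0$, the series converges in every $C^n$, the curvature of $\gamma_0$ is nonnegative, and the bounds on length and total curvature persist. Then $k\geq0$ for $\gamma_0$, and (4.1) holds.

The disc $D_j$ misses $\gamma_0$ and touches it at three points. At the middle contact time $s_j$, the value $\rho(s_j)$ is the radius of $D_j$. Also $\kappa\rho<1$ there, since $\zeta''(\theta_2)>0$.

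By (2.2), if a disc of this radius slides along the curve from $s_j$ in either direction, it immediately contains one of the other two contact points. So $\rho$ has a strict local maximum at $s_j$. Continuity of $k$ now gives:

**(P)** Every planar curve sufficiently $C^2$-close to $\gamma_0$ has a peak as close as we wish to $s_j$, with center as close as we wish to $c_j$. The same holds with $\gamma_0$ replaced by its subarc over $I_j'$.

**Step 2. A density for the reference curve.** Let $\delta>0$ be small, and let $X_0,J_0,\kappa_0$ refer to $\gamma_0$. The function $F_0:=\varepsilon(2\kappa_0''+\kappa_0^3)-\lambda\kappa_0$ has compact support in $(0,L_0)$.

Choose $\omega\in C^\infty(\mathbb R)$, positive on $(0,L_0)$ and zero elsewhere. Choose a smooth radial $\beta\ge0$ on $\mathbb R^{d-1}$, positive exactly on the open unit ball, with $\int p|y|^{p-2}y_1^2\beta\,dy=1$. Define a smooth function $g_0$, zero outside the normal tube of radius $\delta$, by
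$$J_0\,g_0(X_0(s,y))=\delta^{2-d-p}\beta(y/\delta)\big(\delta^{-1/2}\omega(s)+F_0(s)\,y_1/\delta\big). \tag{4.2}$$
For small $\delta$, the last factor lies between $\frac12\delta^{-1/2}\omega$ and $2\delta^{-1/2}\omega$. The term containing $\omega$ exerts no force, by symmetry, and the other exerts the normal force $F_0$. So $\gamma_0$ solves (2.5) for the density $g_0$.

Let $g_-\ge0$ be a smooth radial bump of radius $\delta$ centered at $\gamma_0(0)-2\delta\gamma_0'(0)$, normalized by
$$\int p|z|^{p-2}z\,g_-(x)\,dx=-\lambda\gamma_0'(0),\qquad z:=x-\gamma_0(0). \tag{4.3}$$
Then $\int|z|^pg_-\le C\delta$. Define $g_+$ in the same way at the other endpoint, reversing the orientation.

**Step 3. Creating a singularity over one gap.** Let $\mathcal P$ be the class of curves obtained from $\gamma_0$ by replacing $u_0$ with a function $u\in C^4(\mathbb R)$ such that
$$u\ge0,\qquad\operatorname{supp}u\subseteq[0,1],\qquad\|u-u_0\|_{C^4}\le\delta^2 .$$
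For small $\delta$ these curves satisfy (4.1), and their cells contain $\{|y|\le3\delta\}$. The force exerted on them by $g_0$ is an integral over this fixed ball. It is therefore a smooth function of $(\theta,u,u',u'')$.

Fix $\delta$ and $j$. Curves in $\mathcal P$ miss $D$, and $\overline{D_j}\setminus D$ lies in the sector over $A_j$. Hence any closed disc near $\overline{D_j}$ meets such a curve only over $I_j$.

By this observation and (P), we can choose an open ball $B_j\subset B(0,r_0)$ centered at $c_j$, and a small closed ball $\mathcal B$ around $u_0$ in $C^2(I_j')$, consisting of positive functions, such that for all $u\in\mathcal B$:

(a) every point of $B_j$ has all its nearest points over $I_j$;

(b) there is a peak over $I_j$ with center in $B_j$.

These statements hold for the arc $r=1+u$ over $I_j'$, and for every curve in $\mathcal P$ containing that arc. This makes the gaps independent of each other.

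Let $\bar b\ge0$ be smooth, radial about $c_j$, and positive exactly on $B_j$. For the density $g_0+\xi\bar b$, $\xi\geq 0$, equation (2.5) over $I_j'$ takes the form
$$u''''=\Phi(\theta,u,u',u'',u''')+\xi\,Q[u](\theta). \tag{4.4}$$
Here $\Phi$ is smooth, and $Q[u]$ is the normal force exerted by $\bar b$, multiplied by a smooth function of $(u,u')$. The map $Q:\mathcal B\to C^0(I_j')$ is bounded and continuous, because $\rho$, $\kappa$ and $X$ depend continuously on $u\in C^2$. By (a), $Q[u]$ vanishes outside $I_j$. For $\xi=0$, the function $u_0$ solves (4.4).

Given $\tilde u\in\mathcal B$, solve the ordinary differential equation $u''''=\Phi+\xi Q[\tilde u]$, with the initial data of $u_0$ at the left end of $I_j'$. For small $\xi$, Gronwall's inequality shows that the solution exists on $I_j'$ and that $\|u-u_0\|_{C^4}\le C\xi$. Thus $\tilde u\mapsto u$ is a continuous, compact map of $\mathcal B$ into itself. Schauder's theorem provides a solution $u$ of (4.4).

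To the left of $I_j$ we have $u=u_0$. To the right of $I_j$, the function $u$ solves the smooth equation $u''''=\Phi$. There it is smooth, and $u-u_0=O(\xi)$ in every $C^n$.

Take a cutoff $\chi$ equal to $1$ near $I_j$ and to its left, and vanishing near the right end of $I_j'$. Put $\hat u_j:=u_0+\chi(u-u_0)$ on $I_j'$, and $\hat u_j:=u_0$ elsewhere. For small $\xi$ we have $\hat u_j\in\mathcal B$, and (a) gives $Q[\hat u_j]=Q[u]$.

Let $E(s)$ be the left side of (2.5) minus the right side, for the new arc. It is supported in the transition region of $\chi$, where the arc is smooth, and it is $O(\xi)$ in every $C^n$. In the normal coordinates of this arc, define
$$J\,g_j(X(s,y))=(\delta/4)^{1-d-p}\beta(4y/\delta)\,E(s)\,y_1,\qquad b_j:=\xi\bar b .$$
The signed density $g_j$ exerts exactly the normal force $E$. It is $O(\xi)$ in every $C^n$, and it is supported in a fixed compact subset of $\{g_0>0\}$. We may thus fix $\xi>0$ so small that
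$$\|\hat u_j-u_0\|_{C^4}+\|g_j\|_{C^j}+\|b_j\|_{C^j}\le2^{-j}\delta^2,\qquad|g_j|\le2^{-j-1}g_0 .$$

**Step 4. Combining the gaps.** Let $\gamma\in\mathcal P$ correspond to $u=u_0+\sum_j(\hat u_j-u_0)$. Set
$$g:=g_0+\sum_{j\ge1}g_j,\qquad b:=\sum_{j\ge1}b_j,\qquad f:=g+b+g_-+g_+ .$$
Then $f\in C_c^\infty(B(0,3))$, $\frac12g_0\le g\le\frac32g_0$ and $0\le b\le\delta^2$.

The densities $g_j,b_j$ act only over $I_j'$, and $g_\pm$ act only at the endpoints. Outside $\bigcup_jI_j'$, the functions $u$ and $u_0$ have the same derivatives up to order four. Hence $\gamma$ solves (2.5) for $f$ on all of $(0,L)$.

By (b) and Lemma 4.1, $\gamma''''$ fails to be differentiable at some time over each gap. Every point of $K$ is a limit of gaps, so $\operatorname{Sing}(\gamma)$ contains all times over $K$. Since $ds\ge d\theta$, for small $\delta$ we obtain
$$\mathcal L^1(\operatorname{Sing}(\gamma))\ge\mathcal L^1(K)\ge(1-\eta)L .$$

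### 4.3. Global minimality

*Proof of Theorem 1.2.* It remains to show that $\gamma$ is the only minimizer for $f$ when $\delta$ is small. Take any sequence $\delta\to0$, and any minimizers $\psi=\psi_\delta$. In this proof, constants are independent of $\delta$.

*Claim 1. After a choice of orientation, $\psi\to\gamma_0$ in $C^1$, in constant speed parameterization.*

By (4.2), $\int d(x,\Gamma_\gamma)^pf\,dx\le C\delta^{1/2}$. Hence $\mathcal E(\psi)\le\mathcal E(\gamma)=W(\gamma_0)+o(1)$. On the other hand, every fixed ball centered on $\Gamma_{\gamma_0}$ has mass at least $c\,\delta^{1/2-p}$, which tends to infinity. So $d(x,\Gamma_\psi)\to0$ for every $x\in\Gamma_{\gamma_0}$.

The curves $\psi$ are thus bounded in $H^2$, with lengths bounded below. A subsequence converges in $C^1$, and weakly in $H^2$, to a curve $\psi_0$ with $\Gamma_{\psi_0}\supseteq\Gamma_{\gamma_0}$ and $W(\psi_0)\le W(\gamma_0)$.

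Parameterize $\psi_0$ by arc length, and let $A:=\psi_0^{-1}(\Gamma_{\gamma_0})$. Prolong $\gamma_0$ by short segments. For $t$ near $A$, let $\tau(t)$ be the time of the point of $\gamma_0$ nearest to $\psi_0(t)$.

The $H^2$ function $\psi_0-\gamma_0\circ\tau$ vanishes on $A$, so its first two derivatives vanish a.e. on $A$. There $|\tau'|=1$ and $|\psi_0''|\ge|\gamma_0''\circ\tau|$. Since $\tau(A)=[0,L_0]$, the area formula gives
$$\int_A(\lambda+\varepsilon|\psi_0''|^2)\,dt\ge W(\gamma_0).$$
So the closed set $A$ is the whole domain of $\psi_0$. The continuous function $\tau'$ is then identically $1$ or $-1$, and the claim follows.

Prolong $\gamma$ by segments to a fixed interval $\tilde I=[-c,L_0+c]$. For small $c$, the map $X$ is a diffeomorphism on $\tilde I\times\{|y|\le c\}$, with $J\ge1/2$. By Claim 1, we may reparameterize $\psi$ as
$$\psi(s)=X(s,v(s)),\qquad s\in[t_-,t_+],$$
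with $v\in H^2$, $t_-\to0$ and $t_+-L\to0$. Extend $v$ to a $C^1$ function on $\tilde I$ that is affine on each side of $[t_-,t_+]$. Then $\ell:=\|v\|_{C^1(\tilde I)}\to0$.

*Claim 2. We have*
$$W(\psi)-W(\gamma)\ge\lambda(t_+-L-t_-)+\int_0^LF\cdot Nv\,ds+\frac\varepsilon4\int_{\tilde I}|v''|^2ds-C\ell^2 .$$

The integrand of $W(\psi)$ is
$$\lambda|\psi'|+\varepsilon|\psi'|^{-5}\big(|\psi'|^2|\psi''|^2-(\psi'\cdot\psi'')^2\big).$$
This is a quadratic polynomial in $v''$. Its coefficients are smooth in $(v,v')$, uniformly in $s$ and $\delta$, and its quadratic part at $v=v'=0$ is $\varepsilon|v''|^2$. With $\phi=Nv$, it is therefore at least
$$\lambda+\varepsilon\kappa^2+2\varepsilon\gamma''\cdot\phi''+(\lambda-3\varepsilon\kappa^2)\gamma'\cdot\phi'+\frac\varepsilon2|v''|^2-C\ell|v''|-C\ell^2 .$$
On the straight ends, $\kappa$ and the terms linear in $\phi$ vanish. Integration by parts, (2.3) and Young's inequality give the claim.

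*Claim 3. We have*
$$\int\big[d(x,\Gamma_\psi)^p-d(x,\Gamma_\gamma)^p\big](g_-+g_+)\,dx\ge-\lambda(t_+-L-t_-),$$
*with equality only if $\psi$ and $\gamma$ have the same endpoints.*

Let $x\in\operatorname{supp}g_-$ and $z=x-\gamma(0)$, and let $\psi(t)$ be a nearest point to $x$. Then $t=o(1)$. The angle between $z$ and $-\gamma'(0)$ is at most $\pi/6$, so $z\cdot\psi'<0$ on $[t_-,t]$. By convexity,
$$|x-\psi(t)|^p-|z|^p\ge-p|z|^{p-2}z\cdot(\psi(t)-\gamma(0))\ge-p|z|^{p-2}z\cdot(\psi(t_-)-\gamma(0)).$$
By (4.3), the integral of the right side against $g_-$ is $\lambda t_-$.

Equality forces $t=t_-$, and forces $\psi(t_-)-\gamma(0)$ to be parallel to $z$, for a.e. $x$ in an open set. Hence $\psi(t_-)=\gamma(0)$. The other endpoint is treated in the same way.

*Claim 4. We have*
$$\int d(x,\Gamma_\psi)^p(g+b)\,dx\ge\int_0^L\!\!\int_{V_s}|y-v(s)|^p\,J\,(g+b)(X)\,dy\,ds-C\ell^2 .$$

Every point where $g+b>0$ has the form $x=X(s,y)$, with $s=\sigma(x)\in(0,L)$ and $y\in V_s$. Let $\psi(t)$ be a nearest point of $\psi$ to $x$.

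If $g(x)>0$, the segment from $x$ to $\psi(t)$ has length $o(1)$. It therefore lies in the coordinate tube, where the Euclidean metric is $J^2ds^2+|dy|^2$. Thus $d(x,\Gamma_\psi)^2\ge\frac14|t-s|^2+|y-v(t)|^2$, and
$$|y-v(s)|\le|y-v(t)|+\ell|t-s|\le(1+4\ell^2)^{1/2}d(x,\Gamma_\psi).$$
Since $\mathcal E(\psi)\le C$, this proves the estimate for $g$.

If $b(x)>0$, then $|x|<r_0$. By the choice of $r_0$, both $s$ and $t$ stay away from the ends. The function $|x-\psi|^2-|x-\gamma|^2$ has derivative $O(\ell)$, and $|t-s|\le C|\Delta|$ by (4.1). Hence
$$|x-\psi(s)|^2-|x-\psi(t)|^2\le C\ell|\Delta|+|x-\gamma(s)|^2-|x-\gamma(t)|^2. \tag{4.5}$$
Consider the convex function $\Psi(x):=\max_{q\in\Gamma_\gamma}(2x\cdot q-|q|^2)$. Testing with $\gamma(t)$ at $x+he$ and with $\gamma(s)$ at $x-he$ gives
$$\Psi(x+he)+\Psi(x-he)-2\Psi(x)\ge2he\cdot\Delta+|x-\gamma(s)|^2-|x-\gamma(t)|^2 .$$
Choose a signed coordinate vector $e$ with $e\cdot\Delta\ge|\Delta|/\sqrt d$, and let $h$ be a large fixed multiple of $\ell$. Then the right side of (4.5) is at most $\square_h\Psi(x)$.

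Both distances on the left of (4.5) lie in $[1/2,2]$. So $|y-v(s)|^p-d(x,\Gamma_\psi)^p\le C\,\square_h\Psi(x)$. Since $b\le1$, Lemma 2.1 proves the claim.

To conclude, write
$$|y-v|^p=|y|^p-p|y|^{p-2}y\cdot v+\mathcal R(y,v),\qquad\mathcal R\ge0 .$$
In Claim 4, the linear term integrates to $-\int_0^LF\cdot Nv\,ds$.

The function $v\mapsto\int_{|y|<1}\mathcal R\,dy=\int_{|y|<1}(|y-v|^p-|y|^p)\,dy$ is convex and radial. It is smooth near $0$, where its Laplacian is positive. So it is at least $c\min\{|v|,|v|^2\}$. By scaling,
$$\int_{|y|<\delta/4}\mathcal R(y,v)\,dy\ge c\,\delta^{d-2+p}|v|^2\qquad\text{for }|v|\le1 .$$
Fix a compact interval $I\subset(0,L_0)$. For small $\delta$, formula (4.2) gives $Jg(X)\ge c_I\delta^{3/2-d-p}$ on $I\times\{|y|<\delta/4\}$. Adding Claims 2–4, the linear terms cancel, and we obtain
$$0\ge\mathcal E(\psi)-\mathcal E(\gamma)\ge\frac\varepsilon4\int_{\tilde I}|v''|^2ds+c_I\delta^{-1/2}\int_I|v|^2ds-C\ell^2. \tag{4.6}$$

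Suppose $\ell>0$ along a subsequence. By (4.6), $v/\ell$ is bounded in $H^2(\tilde I)$, so a further subsequence converges in $C^1$ to a function of norm one. By (4.6) again, this limit vanishes on $[0,L_0]$. It is affine on each side of that interval, so it vanishes identically, a contradiction.

Thus $v=0$ for small $\delta$. Equality then holds in (4.6), hence in Claim 3, and $\psi=\gamma$. Since minimizers exist [11], the proof is complete. ∎

### 4.4. Consequences of Theorem 1.2

In the plane, the presence of singular times does not depend on the fine tuning of $f$.

**Corollary 4.2.** *Given $d=2$, $p\ge1$, $\lambda,\varepsilon>0$ and $n\in\mathbb N$, there is a nonempty weak-$*$ open set $\mathcal U$ of finite nonnegative measures on $\overline{B(0,3)}$ with the following property. If $\tilde f\mathcal L^2\in\mathcal U$, where $\tilde f\in C^1_c(\mathbb R^2)$ is positive on $D$, then the fourth derivative of every minimizer fails to be differentiable at $n$ or more times.*

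*Proof.* Let $f,\gamma$ be as constructed above. We show that a small neighborhood of $f\mathcal L^2$ works. The topology is metrizable, so it suffices to consider densities $f_i$ as in the statement that converge weakly to $f$, and minimizers $\psi_i$ for them.

The curves $\psi_i$ stay in a bounded set, and $W(\psi_i)$ is bounded. The average-distance term is jointly continuous, and $W$ is lower semicontinuous. So every uniform limit of the $\psi_i$ is a minimizer for $f$. By uniqueness, $\psi_i\to\gamma$ in $C^1$, up to orientation.

The functions $T_i$ in the proof of Lemma 2.2 have uniformly bounded variation. Their integrals against a fixed test function are bounded, so they are uniformly bounded. As in that proof, $\psi_i'''$ is bounded in $L^\infty$. Hence $\psi_i\to\gamma$ in $C^2$, and $\psi_i$ satisfies (4.1) for large $i$.

It remains to locate the peaks. For each $j$, fix a small interval around $s_j$ on which, for $\gamma_0$, we have $\kappa\rho<1$, the centers $\gamma_0+\rho\nu$ lie in $D$, and $\rho(s_j)$ exceeds the values of $\rho$ at both ends. For $j\le n$ we take these intervals disjoint.

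These finitely many conditions are open in $C^2$. They hold for $\gamma$ if $\delta$ is chosen small enough, depending on $n$, and then for $\psi_i$ with $i$ large. So $\psi_i$ has $n$ peaks with centers in $D$. By Theorem 1.3, $\psi_i$ is $C^4$, and Lemma 4.1 applies. ∎

The set $\mathcal U$ contains densities of the form $(9-|x|^2)_+^2P(x)$, with $P$ a polynomial positive on $\overline{B(0,3)}$, whose minimizers lie in $B(0,3)$. Thus $C^5$ regularity can fail even when the density is positive and analytic on an open disc that carries all the mass and contains the curve.
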